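\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A short proof of the central limit theorem for intrinsic Fr\'echet means in compact Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hotz, Le and Wood proved a central limit theorem (CLT) for the Fr\'echet mean in a compact Riemannian manifold when the population has a continuous density near the cut locus of its mean. They also identified the term that the cut locus contributes to the limiting covariance. We give a short, self-contained proof of their theorem and their formula. The main step is an estimate along the geodesic rays from the mean, which reduces the linearization of the mean logarithm to dominated convergence in polar coordinates. The proof uses no structure theorem for the cut locus, no bound on the volume swept out by nearby cut loci and no empirical process theory. Two of the original hypotheses are not needed.
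\end{abstract}

\section{Introduction}

A Fr\'echet mean of a distribution on a metric space is a point that minimises the expected squared distance. On a compact Riemannian manifold the squared distance is not smooth at the cut locus. The usual derivation of a CLT for the sample mean, by Taylor expansion of each summand, therefore breaks down when observations can fall near the cut locus of the population mean.

The CLTs of Bhattacharya and Patrangenaru \cite{BP} and Bhattacharya and Lin \cite{BhLi} apply when there is no mass there, or very little. Hotz and Huckemann \cite{HH} found that on the circle a positive density at the antipode changes the limiting variance. Hotz, Le and Wood \cite{HLW} obtained the general theorem, in which the correction is an integral over the hypersurface part of the cut locus. Their proof starts from a structure theorem, according to which the rest of the cut locus has zero Hausdorff measure in codimension one (see Barden and Le \cite{BL}). It then follows the cut locus as the base point moves, and ends with a Donsker argument. It assumes a bound on the volume swept out by the moving cut locus, and the integrability of a Hessian.

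Two recent papers are closest to this one. Pal \cite{Pal} shortened the probabilistic half of \cite{HLW} by applying Theorem 5.23 of van der Vaart \cite{vdV}, which rests on bracketing entropy, and kept the geometric half. Qiu, Yao and Yu \cite{QYY} showed that the volume and integrability assumptions always hold, so the statements below are not new. They also treat Huber means and prove that the derivative of the mean logarithm is continuous, neither of which we do. They too invoke the structure theorem, and their differentiation theorem takes a section and an appendix of geometric and measure-theoretic lemmas. (This description is based on the first two sections of \cite{QYY}; we have not compared the arguments step by step.)

Our aim is to simplify both halves of the proof. In the geometric half we work in fixed polar coordinates at the mean and never follow the moving cut locus. If the base point moves by $h$, then at the fraction $\lambda$ of the way along a ray to its cut point, the Taylor remainder of the logarithm times the Jacobian of the exponential map is at most a constant times
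\[
\min\{1,\ |h|^2/(1-\lambda)^2\}.
\]
This holds on every ray, including those that end at conjugate points. After the substitution $\lambda=1-|h|s$, dominated convergence gives the cut locus term. In the probabilistic half, semiconcavity and Chebyshev's inequality replace empirical process theory. Besides textbook geometry and probability, we quote only Sard's theorem and the fact that pointwise convergence of convex functions is locally uniform.

Several of the devices are borrowed. The semiconcavity of the squared distance and the weighted triangle inequality (\ref{triangle}) are used as in Cordero-Erausquin, McCann and Schmuckenschl\"ager \cite{CMS}. The first step of Lemma \ref{key} is a version of the Monge--Mather shortening argument \cite[Chapter 8]{Vil}. Sard-type theorems were applied to conjugate cut points by Itoh and Tanaka \cite{IT} and Mantegazza and Mennucci \cite{MM}; we need only a weaker statement, which we prove. Selecting a limiting geodesic by the first variation is a standard argument. Section 4 combines Pollard's convexity method \cite{Pol} with the familiar dyadic peeling.

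Section 2 states the results. Theorem 1 is proved in Section 3 and Theorem 2 in Section 4.

\section{Main Results}

\subsection{Central Limit Theorem}

Let $M$ be a Riemannian manifold of dimension $m\ge1$, with distance $\rho$ and volume measure $\vol$, and let $\cC_x$ be the cut locus of $x$. For a Borel probability measure $\mu$ on $M$ put
\[
F_\mu(x)=\int_M\rho(x,y)^2\,\dd\mu(y),\qquad
G_\mu(x)=\int_{M\setminus\cC_x}\exp_x^{-1}(y)\,\dd\mu(y).
\]
Let $\xi_1,\xi_2,\dots$ be independent with law $\mu$, and let $\hat\xi_n$ be any measurable choice of a global minimiser of $x\mapsto\sum_{i=1}^n\rho(x,\xi_i)^2$. The assumptions are as follows.
\begin{enumerate}
\item[(i)] $M$ is smooth, compact and connected, without boundary.
\item[(ii)] $F_\mu$ has a unique minimiser $x_0$.
\item[(iii)] On some open neighbourhood of $\cC_{x_0}$, $\mu$ has a continuous density $\psi$ with respect to $\vol$.
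\end{enumerate}
Consistency is classical \cite{Z}; a proof is included in Section 4.1.

\begin{proposition}\label{consistent}
Under (i) and (ii), $\hat\xi_n\to x_0$ almost surely.
\end{proposition}

In particular, $\exp_{x_0}^{-1}(\hat\xi_n)$ is almost surely defined for all large $n$. We set it to zero when $\hat\xi_n\in\cC_{x_0}$. Write $\Pi_{x,x_0}$ for parallel transport along the minimal geodesic from $x$ to $x_0$. The symmetric operator $\Psi_\mu(x_0)$ on $T_{x_0}M$ is defined in (\ref{Psi}) and (\ref{J}) below.

\begin{theorem}\label{lin}
Under (i)--(iii), the integrals defining $\Psi_\mu(x_0)$ converge absolutely and, as $x\to x_0$,
\begin{equation}\label{Gexp}
\Pi_{x,x_0}G_\mu(x)=-\Psi_\mu(x_0)\exp_{x_0}^{-1}(x)+o(\rho(x,x_0)).
\end{equation}
Moreover, as $h\to0$ in $T_{x_0}M$,
\begin{equation}\label{Fexp}
F_\mu(\exp_{x_0}h)=F_\mu(x_0)+\ip{\Psi_\mu(x_0)h}{h}+o(|h|^2).
\end{equation}
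\end{theorem}

\begin{theorem}\label{clt}
Assume (i)--(iii) and that $\Psi_\mu(x_0)$ is positive definite. Then, with $V_0=\mathrm{Cov}(\exp_{x_0}^{-1}(\xi_1))$,
\[
\sqrt n\,\exp_{x_0}^{-1}(\hat\xi_n)\ \overset{d}{\longrightarrow}\
N_m\bigl(0,\ \Psi_\mu(x_0)^{-1}V_0\,\Psi_\mu(x_0)^{-1}\bigr).
\]
\end{theorem}

\subsection{Discussion of assumptions}

Assumptions (i)--(iii) and the positive definiteness of $\Psi_\mu(x_0)$ are those of \cite{HLW}. Away from $\cC_{x_0}$ the measure $\mu$ is arbitrary, and the dimension and shape of the cut locus are unrestricted.

Theorems 1 and 2 of \cite{HLW} have two further assumptions. Their (iv) is that $\bigcup_{\rho(x,x_0)<\delta}\cC_x$ has volume $O(\delta)$; we never use it. Their (v) is that the first integral in (\ref{Psi}) exists; here this is part of the conclusion. The theorems above therefore contain theirs.

\subsection{The expression of $\Psi_\mu(x_0)$}

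Geodesics are parametrised on $[0,1]$. Write $T=T_{x_0}M$ and $\exp=\exp_{x_0}$, and let $\cS$ be the unit sphere of $T$, with surface measure $\dd u$. For $v\in T$ put
\[
w(v)=\dd\exp_v(v),\qquad j(v)=|\det\dd\exp_v|,
\]
so that $w(v)$ is the final velocity of the geodesic with initial velocity $v$. We call $v$ \emph{conjugate} if $j(v)=0$, and \emph{minimal} (for $y=\exp v$) if $|v|=\rho(x_0,y)$. For $u\in\cS$, let $c=c(u)$ be the largest number for which $cu$ is minimal, and call $\bar v=c(u)u$ the \emph{cut vector}. We use the following textbook facts \cite{Cha,dC}.
\begin{enumerate}
\item[(A)] The function $c$ is positive and continuous, and $\exp$ is a diffeomorphism from $\{\lambda c(u)u:\ 0\le\lambda<1,\ u\in\cS\}$ onto $M\setminus\cC_{x_0}$.
\item[(B)] A minimal vector for $y$ is a cut vector if and only if it is conjugate or $y$ has another minimal vector.
\item[(C)] Each $\cC_x$ has volume zero. The set $\{(x,y):y\notin\cC_x\}$ is open. On it the minimal geodesic from $x$ to $y$ is unique, and its initial velocity $\exp_x^{-1}(y)=-\frac12\nabla_x\rho(x,y)^2$ is smooth.
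\item[(D)] (Gauss's lemma.) $\ip{w(v)}{\dd\exp_v(\eta)}=\ip{v}{\eta}$ for all $v,\eta\in T$.
\end{enumerate}
If distinct vectors $v,v^*$ have the same length and the same image under $\exp$, their final velocities $w,w^*$ are distinct and of equal length. Hence
\begin{equation}\label{chord}
\ip{w-w^*}{w}=\ip{w^*-w}{w^*}=\tfrac12|w-w^*|^2>0.
\end{equation}
Call an open set $U\subset T$ a \emph{sheet} if $\exp$ maps it diffeomorphically onto its image. Let $L_U$ be the inverse map and put $\phi_U=\frac12|L_U|^2$. By (D), $\nabla\phi_U(\exp v)=w(v)$ for $v\in U$.

Let $\cH\subset\cC_{x_0}$ be the set of points with exactly two minimal vectors $v_1,v_2$, neither of them conjugate, and put $w_i=w(v_i)$.

\begin{lemma}\label{hyp}
The set $\cH$ is a smooth hypersurface, possibly empty, with normal $w_1-w_2$. Locally, $v_1$ and $v_2$ are smooth functions on $\cH$.
\end{lemma}

\begin{proof}
Given $z\in\cH$, take disjoint sheets $U_1\ni v_1$ and $U_2\ni v_2$. Limits of minimal vectors are minimal, so every minimal vector for a point near $z$ lies in $U_1\cup U_2$. Near $z$, therefore, $\cH$ is the zero set of $\phi_{U_1}-\phi_{U_2}$, whose gradient is $w_1-w_2\ne0$, and $v_i=L_{U_i}$.
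\end{proof}

For $y\notin\cC_{x_0}$, let $H(x_0\mid y)$ be the covariant derivative at $x_0$ of the vector field $x\mapsto\exp_x^{-1}(y)$. It is symmetric by (C). With $\sigma$ the surface measure on $\cH$, define
\begin{align}
\Psi_\mu(x_0)&=-\int_{M\setminus\cC_{x_0}}H(x_0\mid y)\,\dd\mu(y)-J_\mu(x_0),\label{Psi}\\
J_\mu(x_0)\,e&=\int_{\cH}\frac{\ip{v_1-v_2}{e}\,(v_1-v_2)}{|w_1-w_2|}\,\psi\,\dd\sigma,\qquad e\in T.\label{J}
\end{align}
When $m=1$, both $\dd u$ and $\sigma$ are counting measures.

This is the operator of \cite{HLW}, where the integrand of $J_\mu(x_0)e$ is written $\rho\,\kappa\,\tau'\ip{\boldsymbol n}{e}\boldsymbol n\,\psi$. There $\kappa\boldsymbol n$ is the difference between the gradients at $x_0$ of the two branches of the distance to $y$, so $\rho\,\kappa\boldsymbol n=\pm(v_1-v_2)$. The factor $\tau'$ is the ratio of the normal displacements of $y$ and $x_0$ that keep the two branches equal. By the first variation formula, such displacements satisfy $\ip{w_1-w_2}{\dd y}=\ip{v_1-v_2}{\dd x}$. Thus $\tau'=|v_1-v_2|/|w_1-w_2|$, and the integrands agree.

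\subsection{Three examples of $J_\mu$}

We evaluate (\ref{J}) in the examples of \cite{HLW}. Note that $J_\mu$ is non-negative definite; the examples in the first arXiv version of \cite{HLW} display it with the opposite sign.

(a) On $\mathbb R/2\pi\mathbb Z$ with $x_0=0$, both $|v_1-v_2|$ and $|w_1-w_2|$ equal $2\pi$. Hence $J_\mu=2\pi\psi(\pi)$ and $\Psi_\mu=1-2\pi\psi(\pi)$, as in \cite{HH}.

(b) On $(\mathbb R/2\pi\mathbb Z)^2$ with $x_0=0$, the same computation gives
\[
J_\mu=2\pi\,\mathrm{diag}\Bigl(\int_{-\pi}^{\pi}\psi(\pi,t)\,\dd t,\ \int_{-\pi}^{\pi}\psi(t,\pi)\,\dd t\Bigr).
\]

(c) On $\mathbb{RP}^2$ with curvature one, $v_1=-v_2=\frac\pi2u_\theta$, where $u_\theta=(\cos\theta,\sin\theta)^\top$, and $|w_1-w_2|=\pi$. Hence $J_\mu=\pi\int_0^\pi u_\theta u_\theta^\top\,\psi(\exp v_1)\,\dd\theta$.

\section{Proof of Theorem 1}

Put $f=\frac12\rho^2$. Let $D$ be the diameter of $M$ and $r$ one third of its injectivity radius. The letter $C$ denotes constants that depend only on $M$, $x_0$ and $\mu$. We begin with the semiconcavity of $f$.

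\begin{lemma}\label{semi}
There is a constant $K>0$ with the following property. If a minimal geodesic from $x$ to $y$ has initial velocity $v$ and final velocity $w$, then for all $a\in T_xM$ and $b\in T_yM$,
\[
f(\exp_xa,\exp_yb)\le f(x,y)-\ip va+\ip wb+K(|a|^2+|b|^2).
\]
\end{lemma}

\begin{proof}
Extend $a$ and $b$ to parallel fields along the geodesic $\gamma$. The left side is at most the energy $\frac12\int_0^1|\dot\alpha|^2$ of the curve $\alpha(t)=\exp_{\gamma(t)}((1-t)a+tb)$. This energy is a smooth function of $(x,v,a,b)$. At $a=b=0$ its value is $f(x,y)$, and its differential in $(a,b)$ is $-\ip va+\ip wb$ by the first variation formula. Taylor's theorem gives the inequality on the compact set $|v|\le D$, $|a|,|b|\le1$. For larger $a$ or $b$ it holds as soon as $K\ge2D+D^2/2$.
\end{proof}

For $h\in T$ write $x_h=\exp h$. For $|h|\le r$, let $P_h$ be parallel transport from $x_0$ to $x_h$. Choose $v_h(y)\in T$ so that $P_hv_h(y)$ is the initial velocity of a minimal geodesic from $x_h$ to $y$. The choice is unique off the null set $\cC_{x_h}$. For $y\notin\cC_{x_0}$, the derivative of $h\mapsto v_h(y)$ at $0$ is $H(y):=H(x_0\mid y)$, and we put
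\[
R_h(y)=v_h(y)-v_0(y)-H(y)h.
\]
The next lemma is the main estimate.

\begin{lemma}\label{key}
Let $\bar v$ be a cut vector, $0<\lambda<1$, $v=\lambda\bar v$ and $y=\exp v$. For $|h|\le r$,
\[
j(v)\,\|H(y)\|\le C,\qquad
j(v)\,|R_h(y)|\le C\min\Bigl\{1,\frac{|h|^2}{(1-\lambda)^2}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Put $v'=v_h(y)$ and $\Delta=|h|+|v'-v|$. We first show that
\begin{equation}\label{Delta}
\Delta\le C\min\{1,\ |h|/(1-\lambda)\}.
\end{equation}
Clearly $\Delta\le r+2D$. Let $w,w'\in T_yM$ be the final velocities of the minimal geodesics with initial velocities $v$ and $P_hv'$. The geodesic flow at time $-1$ is smooth and takes $w,w'$ to $v,P_hv'$, and $(h,v')\mapsto P_hv'$ parametrises an open subset of $TM$ diffeomorphically for $|h|<3r$. Smooth maps are Lipschitz on compact sets, so
\begin{equation}\label{flow}
\Delta\le C|w-w'|.
\end{equation}

Let $z=\exp\bar v$, and for $b\in T_yM$ let $y_b=\exp_yb$. The triangle and Cauchy--Schwarz inequalities give
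\begin{equation}\label{triangle}
\frac{f(x_0,y)}{\lambda}+\frac{f(y,z)}{1-\lambda}=f(x_0,z)\le\frac{f(x_0,y_b)}{\lambda}+\frac{f(y_b,z)}{1-\lambda}.
\end{equation}
The ray from $y$ to $z$ is minimal, with initial velocity $\frac{1-\lambda}{\lambda}w$. So Lemma \ref{semi} gives $f(y_b,z)\le f(y,z)-\frac{1-\lambda}{\lambda}\ip wb+K|b|^2$. Substituting this in (\ref{triangle}) yields the first inequality below. The other two are Lemma \ref{semi} at $(x_h,y)$, where $x_0=\exp_{x_h}(-P_hh)$, and at $(x_0,y)$:
\begin{align*}
f(x_0,y)&\le f(x_0,y_b)-\ip wb+\tfrac{\lambda}{1-\lambda}K|b|^2,\\
f(x_0,y_b)&\le f(x_h,y)+\ip{v'}{h}+\ip{w'}{b}+K(|h|^2+|b|^2),\\
f(x_h,y)&\le f(x_0,y)-\ip vh+K|h|^2.
\end{align*}
Adding the three,
\[
\ip{w-w'}{b}-\frac{K}{1-\lambda}|b|^2\le\ip{v'-v}{h}+2K|h|^2\le C\Delta|h|.
\]
The choice $b=(1-\lambda)(w-w')/(2K)$ gives $(1-\lambda)|w-w'|^2\le C\Delta|h|$. Together with (\ref{flow}), this proves (\ref{Delta}).

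Now consider the smooth map $\Phi(h,v)=\exp_{x_h}(P_hv)$, with partial derivatives $A=\partial_v\Phi=\dd\exp_v$ and $B=\partial_h\Phi$ at $(0,v)$. We have $\Phi(h,v_h(y))=y$ for every $h$, and differentiating at $h=0$ gives $AH(y)=-B$. Embed $M$ smoothly in a Euclidean space. Since $\Phi(h,v')=\Phi(0,v)$, Taylor's theorem on the compact convex set $\{|h|\le r,\ |v|\le D\}$ gives
\[
|AR_h(y)|=|A(v'-v)+Bh|\le C\Delta^2.
\]
Finally, $j(v)$ is the product of the singular values of $A$, so $j(v)\|A^{-1}\|\le\|A\|^{m-1}\le C$. Hence $j(v)\|H(y)\|\le C\|B\|\le C$ and $j(v)|R_h(y)|\le C\Delta^2$.
\end{proof}

The remaining lemma describes the end of a typical ray. Let $\cS^*$ be the set of $u\in\cS$ for which $\exp\bar v\in\cH$.

\begin{lemma}\label{rays}
(a) For almost every $u\in\cS$, either $j(\bar v)=0$ or $u\in\cS^*$.

(b) For every non-negative Borel function $g$ on $T$,
\[
\int_{\cS^*}g(\bar v)\,j(\bar v)\,c^m\,\dd u=\frac12\int_{\cH}\{g(v_1)+g(v_2)\}\,|w_1-w_2|\,\dd\sigma.
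\]
\end{lemma}

\begin{proof}
(a) Cover the non-conjugate vectors by countably many sheets. Suppose that $\bar v$ lies in one of these, $U$, and that $z=\exp\bar v\notin\cH$. By (B), either $z$ has a conjugate minimal vector, or it has three distinct non-conjugate ones, one of which is $\bar v$. Neither case can occur if $m=1$. We show that each confines $u$ to a countable union of null sets.

For the first case let $p=L_U\circ\exp$, defined on the preimage of $\exp U$, and let
\[
\Sigma=\{v^*:\ p(v^*)\ne v^*,\ |p(v^*)|=|v^*|\}.
\]
The conjugate minimal vector for $z$ lies in $\Sigma$, and $p$ maps it to $\bar v$. By (D), the differential of $\frac12|p(v^*)|^2-\frac12|v^*|^2$ at $v^*\in\Sigma$ is
\[
\eta\mapsto\ip{w(p(v^*))-w(v^*)}{\dd\exp_{v^*}(\eta)}.
\]
This is non-zero at $\eta=v^*$ by (\ref{chord}), so $\Sigma$ is a smooth $(m-1)$-manifold. It vanishes on the kernel of $\dd\exp_{v^*}$, so that kernel is tangent to $\Sigma$. The kernel is also annihilated by $\dd p$. Hence $u$ is a critical value of the smooth map $p/|p|:\Sigma\to\cS$ between manifolds of equal dimension. The critical values form a null set by Sard's theorem.

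In the second case, let the other two vectors lie in sheets $U'$ and $U''$ of the cover. The three final velocities are distinct points of a sphere, so they are not collinear. Thus $z$ lies in the set where $\phi_U-\phi_{U'}$ and $\phi_U-\phi_{U''}$ vanish and have independent gradients. This set is an $(m-2)$-manifold, so its image under $L_U/|L_U|$, which contains $u$, is null in $\cS$.

(b) By (B) and Lemma \ref{hyp}, the map $u\mapsto\exp\bar v$ is two-to-one from $\cS^*$ onto $\cH$, with smooth local inverses $v_i/|v_i|$. Contracting the volume form of $T$ with the radial field $v$ gives $|v|^m\dd u$, where $u=v/|v|$. The map $\exp$ multiplies volume by $j$ and takes the radial field to $w$. Along each local inverse, therefore, $j(\bar v)c^m\dd u=|\ip{w_i}{\nu}|\,\dd\sigma$, where $\nu$ is a unit normal to $\cH$. By Lemma \ref{hyp} and (\ref{chord}), $|\ip{w_i}{\nu}|=\frac12|w_1-w_2|$.
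\end{proof}

\begin{proof}[Proof of Theorem \ref{lin}]
By (C) and compactness, $\cC_x$ lies in the neighbourhood in (iii) for all $x$ near $x_0$, and so $\mu(\cC_x)=0$. Each $f(\cdot,y)$ is $D$-Lipschitz, so we may differentiate under the integral to get $\nabla F_\mu=-2G_\mu$ near $x_0$. In particular $G_\mu(x_0)=0$, and (\ref{Fexp}) follows from (\ref{Gexp}) by integration along $t\mapsto\exp(th)$. Since $\Pi_{x_h,x_0}G_\mu(x_h)=\int v_h\,\dd\mu$, it remains to prove that the integrals in (\ref{Psi}) and (\ref{J}) converge absolutely and that
\begin{equation}\label{goal}
\int R_h\,\dd\mu=J_\mu(x_0)h+o(|h|).
\end{equation}

Take a continuous $\chi:M\to[0,1]$ that equals one near $\cC_{x_0}$ and has compact support in the neighbourhood in (iii). By (C), $H$ is bounded and $R_h=O(|h|^2)$ uniformly on the support of $1-\chi$. We may therefore replace $\mu$ by $\chi\mu$. Its density is continuous on $M$ and equals $\psi$ on $\cC_{x_0}$, and we call it $\psi$ again. In the polar coordinates $y=\exp(\lambda\bar v)$ of (A),
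\[
\dd\vol(y)=j(\lambda\bar v)\,c^m\lambda^{m-1}\,\dd\lambda\,\dd u,
\]
so $H$ is integrable by Lemma \ref{key}.

It suffices to check (\ref{goal}) along sequences $h_k=t_ke_k$ with $t_k\downarrow0$ and unit vectors $e_k\to e$. Substitute $\lambda=\lambda_k=1-t_ks$ and write $y_k=\exp(\lambda_k\bar v)$. Then
\begin{equation}\label{layer}
\frac1{t_k}\int R_{h_k}\psi\,\dd\vol
=\int_{\cS}\int_0^{1/t_k}R_{h_k}(y_k)\,j(\lambda_k\bar v)\,\psi(y_k)\,c^m\lambda_k^{m-1}\,\dd s\,\dd u.
\end{equation}
By Lemma \ref{key} the integrand is bounded by the integrable function $C\min\{1,s^{-2}\}$, so we need only its limit for fixed $u$ and $s$. The same lemma gives $j(\lambda_k\bar v)H(y_k)h_k\to0$. We may thus replace $R_{h_k}(y_k)$ by the bounded vector $v_k'-\lambda_k\bar v$, where $v_k'=v_{h_k}(y_k)$. If $j(\bar v)=0$, the limit is zero. By Lemma \ref{rays}(a), we may otherwise assume that $z=\exp\bar v$ lies in $\cH$.

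Let $v^*$ be the other minimal vector for $z$, and put $\bar w=w(\bar v)$ and $w^*=w(v^*)$. For $v\in\{\bar v,v^*\}$ define
\[
\ell(v)=\ip ve+s\ip{w(v)}{\bar w}.
\]
Any subsequential limit $\tilde v$ of $v'_k$ is minimal for $z$, and the corresponding final velocities converge to $w(\tilde v)$. Note that $y_k=\exp_z(-st_k\bar w)$, and that $z=\exp_{y_k}(st_kb_k)$ where $b_k\to\bar w$ is the velocity of the ray at $y_k$. Lemma \ref{semi}, applied at $(x_0,z)$ and at $(x_{h_k},y_k)$, gives along the subsequence, for either choice of $v$,
\begin{align*}
f(x_{h_k},y_k)&\le f(x_0,z)-t_k\ell(v)+o(t_k),\\
f(x_0,z)&\le f(x_{h_k},y_k)+t_k\ell(\tilde v)+o(t_k).
\end{align*}
Hence $\tilde v$ maximises $\ell$. By (\ref{chord}), $\ell(v^*)-\ell(\bar v)=\ip{v^*-\bar v}{e}-\frac s2|w^*-\bar w|^2$. So $v_k'\to v^*$ if $s<s^*$, and $v_k'\to\bar v$ if $s>s^*$, where
\[
s^*=\frac{2\ip{v^*-\bar v}{e}_+}{|w^*-\bar w|^2},\qquad a_+=\max\{a,0\}.
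\]
By dominated convergence, (\ref{layer}) tends to the absolutely convergent integral
\[
\int_{\cS^*}s^*\,(v^*-\bar v)\,\psi(z)\,j(\bar v)\,c^m\,\dd u
=\int_{\cH}\frac{\ip{d}{e}_+\,d+\ip{-d}{e}_+\,(-d)}{|w_1-w_2|}\,\psi\,\dd\sigma,
\]
where $d=v_1-v_2$ and the equality is Lemma \ref{rays}(b). The numerator equals $\ip de\,d$. Thus (\ref{J}) converges absolutely for every $e$, and the limit is $J_\mu(x_0)e$. This proves (\ref{goal}).
\end{proof}

\section{Proof of Proposition 1 and Theorem 2}

\subsection{Proof of Proposition 1}

The functions $x\mapsto n^{-1}\sum_{i=1}^n\rho(x,\xi_i)^2$ are $2D$-Lipschitz. By the strong law they converge almost surely to $F_\mu$ on a countable dense set, and hence uniformly on $M$. Every limit point of $\hat\xi_n$ then minimises $F_\mu$, and so equals $x_0$. \hfill$\square$

\subsection{Two facts about convexity}

\begin{lemma}\label{convex}
There is a constant $K'$ such that, for every $y\in M$, the function $h\mapsto K'|h|^2-f(x_h,y)$ is convex on $\{|h|<r\}$.
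\end{lemma}

\begin{proof}
For $|h|,|h'|<r$ we have $\exp_{x_h}^{-1}(x_{h'})=\dd\exp_h(h'-h)+O(|h'-h|^2)$ uniformly. Taking this vector as $a$ in Lemma \ref{semi}, with $b=0$, gives
\[
f(x_{h'},y)\le f(x_h,y)+\ip{q}{h'-h}+K'|h'-h|^2,
\]
where $q$ depends only on $h$ and $y$. So the function in the statement has a supporting affine minorant at every point.
\end{proof}

We also use the \emph{convexity lemma} \cite[Section 6]{Pol}: if random convex functions on an open convex subset of $\mathbb R^m$ converge in probability at each point to a non-random real function, then on each compact subset the supremum of the absolute difference tends to zero in probability.

\subsection{Proof of Theorem 2}

Write $\Psi=\Psi_\mu(x_0)$ and put
\[
Q_n(h)=\frac1n\sum_{i=1}^nf(x_h,\xi_i),\quad
Z_n=\frac1n\sum_{i=1}^n\exp^{-1}(\xi_i),\quad
\hat h_n=\exp^{-1}(\hat\xi_n),\quad h_n^*=\Psi^{-1}Z_n.
\]
The vectors $\exp^{-1}(\xi_i)$ are almost surely defined and bounded, with mean $G_\mu(x_0)=0$. By the classical CLT, $\sqrt n\,h_n^*$ has the limit law in the theorem. It therefore suffices to show that $\hat h_n-h_n^*=o_p(n^{-1/2})$.

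Let $\tau_n$ be the smallest of the numbers $t_{n,k}=2^k/\sqrt n$, $k=0,1,\dots$, that is at least $\max\{|\hat h_n|,|h_n^*|\}$. Then
\begin{equation}\label{tau}
\tau_n\le n^{-1/2}+2|\hat h_n|+2|h_n^*|,
\end{equation}
so $\tau_n\to0$ in probability by Proposition \ref{consistent}.

\medskip\noindent\textbf{Step 1.} \emph{Uniformly for $|h|\le\tau_n$,}
\begin{equation}\label{quad}
Q_n(h)-Q_n(0)=-\ip{Z_n}{h}+\tfrac12\ip{\Psi h}{h}+o_p(\tau_n^2).
\end{equation}

Fix $a\in T$. For $t>0$ put
\[
W_n(t,a)=t^{-2}\{Q_n(ta)-Q_n(0)+\ip{Z_n}{ta}\}.
\]
Its mean $W(t,a)$ does not depend on $n$, and tends to $\frac12\ip{\Psi a}{a}$ as $t\to0$ by (\ref{Fexp}). Its variance is at most $\beta(t)/(nt^2)$, where
\[
\beta(t)=\mathbb E\Bigl[\Bigl(\frac{f(x_{ta},\xi_1)-f(x_0,\xi_1)}{t}+\ip{\exp^{-1}(\xi_1)}{a}\Bigr)^2\Bigr].
\]
The quantity being squared is bounded by $2D|a|$, and by (C) it tends to zero almost surely as $t\to0$. So $\beta$ is bounded and $\beta(t)\to0$ as $t\to0$. Consequently, as $n\to\infty$,
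\[
\mathbb E\sum_{k\ge0}\{W_n(t_{n,k},a)-W(t_{n,k},a)\}^2\le\sum_{k\ge0}4^{-k}\beta(2^k/\sqrt n)\longrightarrow0.
\]
Since $\tau_n$ is one of the $t_{n,k}$ and tends to zero in probability, $W_n(\tau_n,a)\to\frac12\ip{\Psi a}{a}$ in probability.

By Lemma \ref{convex}, $a\mapsto K'|a|^2-W_n(\tau_n,a)$ is convex on $\{|a|<2\}$ on the event $\{2\tau_n\le r\}$, whose probability tends to one. Replace the function by zero off this event. The convexity lemma then shows that the convergence is uniform for $|a|\le1$, which is (\ref{quad}).

\medskip\noindent\textbf{Step 2.} \emph{Comparison of $\hat h_n$ with $h_n^*$.}

With probability tending to one, $\exp\hat h_n=\hat\xi_n$, and so $Q_n(\hat h_n)\le Q_n(h_n^*)$. Both vectors have length at most $\tau_n$, and $Z_n=\Psi h_n^*$. Hence (\ref{quad}) gives
\[
0\ge Q_n(\hat h_n)-Q_n(h_n^*)=\tfrac12\ip{\Psi(\hat h_n-h_n^*)}{\hat h_n-h_n^*}+o_p(\tau_n^2).
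\]
As $\Psi$ is positive definite, $\hat h_n-h_n^*=o_p(\tau_n)$. Substituting this in (\ref{tau}) gives $\tau_n\le O_p(n^{-1/2})+o_p(\tau_n)$, so that $\tau_n=O_p(n^{-1/2})$. Therefore $\hat h_n-h_n^*=o_p(n^{-1/2})$. \hfill$\square$

\end{document}
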